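# Adding Up Scores Is Enough: A Neyman–Pearson Lemma for Efficient Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove that any efficient test between two distributions can be replaced by one that computes an efficient score on each sample and thresholds the sum. The new test uses the same number $k$ of samples, and each of its error probabilities is at most $1+\varepsilon$ times that of the original test. The overhead is polynomial in the *logarithm* of the inverse errors, so the result covers exponentially small errors. Earlier characterizations, based on multicalibration, have additive slack and say nothing in this regime. As a consequence, we obtain a single-sample formula for the best error exponent of polynomial-size tests. For constant errors, our score makes $O(k)$ calls to the original test in a constant number of rounds, improving on $O(k^2)$, and we prove that $\Omega(k)$ calls are necessary for black-box constructions. We also show that the score can be learned from data whenever the errors are inverse polynomial. The analysis combines a second-order hybrid argument with a log-loss potential.

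## 1 Introduction

The aim of simple hypothesis testing is to decide whether $k$ independent samples were drawn from $P$ or from $Q$. Without computational constraints, the problem was solved by Neyman and Pearson (1933): score each sample by its log-likelihood ratio, add the scores, and compare with a threshold. In machine learning, $P$ and $Q$ are often given by simulators or generative models whose likelihood ratio is intractable. A common remedy is to train a classifier on single samples and add up its scores (Cranmer et al., 2015; Lopez-Paz and Oquab, 2017). However, an efficient test may also process its samples jointly, and the classical lemma does not say whether this helps.

How much is lost by scoring the samples one at a time? Marcussen, Putterman and Vadhan (2025) recently showed that the loss can be made *additively* small, at a cost polynomial in its inverse. Dwork and Tankala (2025) reduced this cost. These results determine the sample complexity of efficient testing at constant error. But error probabilities typically decay exponentially in $k$, and an additive guarantee cannot separate an error of $2^{-k}$ from one of $k^{-\log k}$ at polynomial cost. They therefore leave open what efficient tests can achieve at high confidence, including their error exponents.

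In this paper, we show that the loss can be made *multiplicatively* small, for both error probabilities at once. Our contributions are the following.

1. We prove a hybrid argument that loses a factor $k$ in triangular discrimination, where the classical argument loses $k^2$ (Section 4).
2. We convert any test with errors $(a,b)$ into a sum of scores with errors $(1+\varepsilon)(a,b)$. The score makes $O(kL^2/\varepsilon^2)$ calls to the test, where $L=1+\log(1/a+1/b)$. This gives a computational version of Chernoff's theorem (Section 5).
3. We construct one score that serves all tests and priors simultaneously, which upgrades the theorem of Marcussen et al. to relative error (Section 6).
4. We learn the score in time $\mathrm{poly}(k,1/a,1/b,1/\varepsilon)$. We show that learning requires a polynomial dependence on the inverse errors, and that the linear number of calls is optimal (Section 7).

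## 2 Related Works

**Indistinguishability of products.** The hybrid argument (Goldwasser and Micali, 1984) bounds the advantage on $k$ samples by $k$ times the advantage $d$ on one sample. Halevi and Rabin (2008) and Geier (2022) sharpened this to about $1-(1-d)^k$. Hardcore lemmas (Impagliazzo, 1995; Maurer and Tessaro, 2010) also give exponentially small lower bounds on the error. Bounds in terms of $d$ alone are not tight for a given pair of distributions, even in the exponent.

**Characterizations from multicalibration.** Our results are closest to those of Marcussen et al. (2025), who build on multicalibration (Hébert-Johnson et al., 2018; Casacuberta et al., 2024). Given $s$ and $\eta$, they construct surrogates $\tilde P,\tilde Q$ that size-$s$ circuits cannot distinguish from $P,Q$ with advantage $\eta$. Tests of size $s$ have advantage at most $\mathrm{TV}(\tilde P^k,\tilde Q^k)+O(k\eta)$, and a test of size $\mathrm{poly}(s,k,1/\eta)$ attains this value up to $O(k\eta)$.

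Dwork and Tankala (2025) obtain this conclusion from calibrated multiaccuracy, which combines $O(\eta^{-2})$ distinguishers. This is $O(k^2)$ for constant slack. They also use supersimulators to make the two circuit sizes agree at an instance-dependent size, again with additive slack. We keep a polynomial gap between the sizes and make the slack multiplicative.

**Theorem 2.1 (Informal).** *Up to a polynomial change in circuit size and a factor $1+\varepsilon$ in the errors, the best efficient test is a sum of efficient scores, even when the errors are exponentially small. The precise statement is Theorem 5.1.*

**Boosting and second-order bounds.** Our construction splits and merges cells, as in boosting with branching programs (Mansour and McAllester, 2002; Kalai and Servedio, 2005) and multicalibrated partitions (Gopalan et al., 2022). Foster and Krishnamurthy (2021) used log loss and triangular discrimination to obtain bounds that scale with the optimal risk. Our hybrid argument uses two techniques from the analysis of distributional reinforcement learning by Wang et al. (2024): bounding a difference of means by variance times triangular discrimination, and then controlling the accumulated variance by the same divergence. Chain rules for computational notions of entropy appear in Vadhan and Zheng (2012). Meyer et al. (2025) study error exponents of efficient quantum tests through a many-copy definition.

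## 3 Preliminaries

**Tests.** Let $P,Q$ be distributions on a finite set $\mathcal X$. We write $Pf=\mathbb E_{x\sim P}f(x)$, and $P_g$ for the law of $g(x)$ under $P$. A test is a function $T:\mathcal X^k\to\{0,1\}$, with errors
$$\mathrm{err}_P(T)=P^k(1-T),\qquad \mathrm{err}_Q(T)=Q^kT .$$
Its *advantage* is $P^kT-Q^kT$. The same formulas apply to randomized tests, viewed as functions into $[0,1]$. We take the given test $T$ to be deterministic, since its coins can be appended to the samples.

A *sum test* with score $g:\mathcal X\to\mathbb Z$ outputs $1$ if $\sum_i g(x_i)$ is above a threshold and $0$ if it is below. It tosses a biased coin in case of equality.

**Counters and programs.** A *restriction* of $T$ is a function on $\mathcal X$ obtained by fixing all but one argument. A *counter* is a sum of $k$ restrictions.

A *program* with $R$ rounds and range $W$ maintains an integer state in $[-W,W]$, initially $0$. In each round, a table maps the state to a counter. The counter is evaluated at the input $x$, and a second table maps the state and the count to the next state. The final state is the score $g(x)$. If $\mathcal X=\{0,1\}^n$ and $T$ has circuit size $s$, then $g$ has circuit size $Rks+\mathrm{poly}(R,W,k,n)$.

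**Triangular discrimination.** For distributions $A,A'$ on a finite set, let
$$\Delta(A,A')=\sum_w\frac{(A(w)-A'(w))^2}{A(w)+A'(w)},\qquad h^2(A,A')=1-\sum_w\sqrt{A(w)A'(w)}.$$
The Cauchy–Schwarz inequality gives, for every $f$,
$$|Af-A'f|\le\sqrt{\Delta(A,A')\,(Af^2+A'f^2)}. \tag{1}$$
Logarithms are natural. Appendix A lists our notation and the standard inequalities we use.

## 4 Warmup: A Second-Order Hybrid Argument

We begin by extracting a single-sample statistic that preserves the sample complexity of $T$ up to a constant factor.

**Theorem 4.1.** *If $T$ has advantage $\alpha$, then some counter $N$ satisfies*
$$\Delta(P_N,Q_N)\ge \frac{\alpha^2}{4k}.$$
*Consequently, the two errors of the likelihood-ratio test on $m$ values of $N$ sum to at most $\exp(-m\alpha^2/(16k))$.*

For constant $\alpha$, the classical hybrid argument yields a restriction with advantage $\Omega(1/k)$, which may need order $k^2$ samples to detect. The counter needs only $O(k)$ samples. Its $k$ calls are non-adaptive, and their number does not depend on $\alpha$.

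### 4.1 Proof of Theorem 4.1

We allow the coordinates to have different laws, which will be needed in Section 5.

**Lemma 4.2.** *Let $\alpha=|(\bigotimes_i P_i)T-(\bigotimes_i Q_i)T|$. Draw $X\sim\bigotimes_iP_i$ and $Y^1,\dots,Y^k\sim\bigotimes_iQ_i$ independently, and define the random counters*
$$N_i(x)=\sum_{j=1}^kT(X_{<i},x,Y^j_{>i}).$$
*Then*
$$\alpha^2\le4\sum_{i=1}^k\mathbb E\,\Delta\big((P_i)_{N_i},(Q_i)_{N_i}\big).$$

*Proof.* Let $\delta$ denote the sum on the right. Put $V_i(x_{\le i})=\mathbb E\,T(x_{\le i},Y^1_{>i})$, and abbreviate $V_i(X_{\le i})$ to $V_i$. Define
$$D_i(x)=V_i(X_{<i},x)-V_{i-1},\qquad \hat D_i(x)=N_i(x)/k-V_{i-1}.$$
Then $Q_iD_i=0$ and $|\hat D_i|\le1$. Given $X$, the variable $\hat D_i(x)$ has mean $D_i(x)$ and variance at most $1/(4k)$. Set
$$S_P=\sum_i\mathbb E\,P_i\hat D_i^2,\qquad S_Q=\sum_i\mathbb E\,Q_i\hat D_i^2,\qquad t=\sqrt{\delta(S_P+S_Q)}.$$
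Suppose that, given $X$ and the $Y^j$, the value $f_i(x)$ is a function of $N_i(x)$ and $|f_i|\le|\hat D_i|$. By (1) and Cauchy–Schwarz,
$$\Big|\sum_i\mathbb E\,(P_i-Q_i)f_i\Big|\le t. \tag{2}$$
We apply (2) three times.

First, take $f_i=\hat D_i$. The sum telescopes to $\mathbb EV_k-V_0$, so $\alpha\le t$.

Second, take $f_i=(1-2V_{i-1})\hat D_i$. We have the identity
$$V_i(1-V_i)-V_{i-1}(1-V_{i-1})=(1-2V_{i-1})D_i(X_i)-D_i(X_i)^2.$$
Summing it, and using $V_k\in\{0,1\}$ and $Q_iD_i=0$, gives
$$\sum_i\mathbb E\,P_iD_i^2=V_0(1-V_0)+\sum_i\mathbb E\,(P_i-Q_i)f_i\le\tfrac14+t .$$
The sampling variances add at most $1/4$, so $S_P\le\frac12+t$.

Third, take $f_i=\hat D_i^2$. This gives $S_Q\le S_P+t$.

Hence $t^2\le\delta(1+3t)$. Since $t^2/(1+3t)$ is increasing in $t$, we obtain $\delta\ge\alpha^2/(1+3\alpha)\ge\alpha^2/4$. ∎

Taking $P_i=P$ and $Q_i=Q$, some realization of some $N_i$ has $\Delta\ge\alpha^2/(4k)$. The total error on $m$ samples is at most $(1-h^2)^m\le e^{-m\Delta/4}$. This proves Theorem 4.1.

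## 5 A Neyman–Pearson Lemma with Relative Error

In this section, we keep the number of samples exactly $k$ and preserve both errors. Algorithm 1 repeatedly finds the most informative counter within each level set of the current score, and then recomputes the log-likelihood ratio. We write $P|c$ for $P$ conditioned on the current score being $c$, and
$$\Delta_c(N)=\Delta\big((P|c)_N,(Q|c)_N\big).$$

> **Algorithm 1: Split and Merge**
>
> **Input:** $P,Q$ with the same support, test $T$, number of rounds $R$, resolution $\gamma$.
>
> Set $g_0\equiv0$. For $t=0,\dots,R-1$:
> 1. For each value $c$ of $g_t$, choose a counter $N_c$ maximizing $\Delta_c(N)$.
> 2. **Split:** set $g'(x)=\big(g_t(x),N_{g_t(x)}(x)\big)$.
> 3. **Merge:** set $g_{t+1}(x)=\big\lfloor\gamma^{-1}\log\big(P_{g'}(w)/Q_{g'}(w)\big)\big\rfloor$, where $w=g'(x)$.
>
> **Output:** $g_0,\dots,g_R$.

Values of probability zero are sent to $0$ and are omitted from all sums below. We now state our main result.

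**Theorem 5.1 (Neyman–Pearson lemma for efficient tests).** *Let $a,b,\varepsilon\in(0,1]$ and $L=1+\log(1/a+1/b)$. For any $P,Q$ and any test $T$ on $k$ samples with $\mathrm{err}_P(T)\le a$ and $\mathrm{err}_Q(T)\le b$, there is a sum test $T'$ on $k$ samples with*
$$\mathrm{err}_P(T')\le(1+\varepsilon)a,\qquad \mathrm{err}_Q(T')\le(1+\varepsilon)b .$$
*Its score is computed by a program with $O(L^2/\varepsilon^2)$ rounds and range $\mathrm{poly}(k,L,1/\varepsilon)$. In particular, the score makes $O(kL^2/\varepsilon^2)$ calls to $T$.*

The theorem makes no assumption on $P$ and $Q$. If $T$ has polynomial size and $a,b\ge2^{-\mathrm{poly}(n)}$, then the score has polynomial size. An additive slack of $\varepsilon$ follows by raising $a$ and $b$ to at least $\varepsilon$ and adjusting constants. This costs $\tilde O(k/\varepsilon^2)$ calls, compared with $O(k^2/\varepsilon^2)$ from multiaccuracy.

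The number of rounds does not depend on $k$, which is the benefit of Lemma 4.2. For example, fix $a,b,\varepsilon$ and let $T$ be a threshold network of depth $d$. Table lookups and counting have constant depth, so the score is a polynomial-size threshold network of depth $O(d)$.

### 5.1 On error exponents

Theorem 5.1 lets us apply classical results to the pair $(P_g,Q_g)$. We illustrate this with the theorem of Chernoff (1952). The Chernoff information is
$$C(A,A')=-\log\min_{t\in[0,1]}\sum_wA(w)^tA'(w)^{1-t},$$
where the sum is over the common support. Let $\mathcal X=\{0,1\}^n$. Let $C_s$ be the largest value of $C(P_g,Q_g)$ over functions $g:\mathcal X\to\{1,\dots,s\}$ of circuit size at most $s$. Let $\mathrm{Err}_s(k)$ be the smallest value of $\mathrm{err}_P+\mathrm{err}_Q$ over tests of size at most $s$.

**Corollary 5.2 (Computational Chernoff theorem).** *Suppose all nonzero probabilities of $P$ and $Q$ are at least $e^{-B}$, where $B\ge1$. There is $s'=\mathrm{poly}(s,k,n,B)$ such that*
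$$\mathrm{Err}_{s'}(k)\le2e^{-kC_s}\qquad\text{and}\qquad \mathrm{Err}_s(k)\ge\tfrac16e^{-kC_{s'}-2B\sqrt k}.$$

The assumption holds for all distributions sampled from at most $B$ random bits. Thus, up to polynomial changes in size, the best exponent per sample is the best Chernoff information of an efficient single-sample statistic, to within $O(B/\sqrt k)$. The proof is in Appendix C.

### 5.2 Proof of Theorem 5.1

Our potential is the weighted log loss of predicting the hypothesis from all $k$ scores. For $p,q>0$, let
$$\ell(p,q)=p\log\frac{p+q}{p}+q\log\frac{p+q}{q}=\min_{0<t<1}\Big\{p\log\frac1t+q\log\frac1{1-t}\Big\}.$$
The second form shows that $\ell$ is symmetric, increasing, homogeneous of degree one and superadditive. Also $\ell(p,q)\le p+q$, and
$$p\le\ell(p,q)\le p\Big(1+\log\frac{p+q}p\Big)\qquad\text{for }p\le q. \tag{3}$$
For a statistic $g$ and a vector $z$ of $k$ values of $g$, put
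$$p(z)=\frac{P_g^k(z)}a,\quad q(z)=\frac{Q_g^k(z)}b,\quad \mu(z)=\min\{p(z),q(z)\},\quad H(g)=\sum_z\ell(p(z),q(z)).$$
We write $|\mu|=\sum_z\mu(z)$. An integer score is *calibrated* if $e^{\gamma c}\le P_g(c)/Q_g(c)<e^{\gamma(c+1)}$ for all $c$.

The next three lemmas hold for all $k\ge1$, all $a,b>0$, and all $P,Q$ with the same support. They are proved in Appendix B.

**Lemma 5.3 (Splitting).** *Let $g'=(g,N)$ for any statistic $N$. Let $A_z,A'_z$ be the laws of $(N(x_1),\dots,N(x_k))$ given the score vector $z$, under $P^k$ and $Q^k$ respectively. Then*
$$H(g)-H(g')\ge\sum_z\mu(z)\,h^2(A_z,A_z').$$

**Lemma 5.4 (Merging).** *The merge step turns any $g'$ into a calibrated score $\bar g$ with $H(\bar g)\le e^{k\gamma}H(g')$.*

**Lemma 5.5 (Thresholding).** *Let $g$ be calibrated, and let $\phi$ be a randomized test that depends only on $g(x_1),\dots,g(x_k)$. Some sum test with score $g$ has errors at most $\mathrm{err}_P(\phi)$ and $e^{k\gamma}\mathrm{err}_Q(\phi)$.*

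We measure the quality of $g$ by
$$r(g)=\min_\phi\max\{\mathrm{err}_P(\phi)/a,\ \mathrm{err}_Q(\phi)/b\},$$
where $\phi$ ranges over randomized tests that depend only on the scores. The key step shows that, while $r(g)>1+\varepsilon$, each split removes a fixed *fraction* of the log loss.

**Lemma 5.6 (Relative progress).** *Suppose $P,Q$ have the same support, $T$ has errors at most $a,b$, and $L\ge1+\log(1/a+1/b)$. If $r=r(g)>1+\varepsilon$, then $1\le H(g)\le2rL$, and the split step of Algorithm 1 satisfies*
$$H(g)-H(g')\ge r\varepsilon^2/68 .$$

*Proof.* By the minimax theorem,
$$r=\max_{u\in[0,1]}\sum_z\min\{up(z),(1-u)q(z)\}.$$
Fix a maximizer $u$ and let $\nu(z)$ be the summand. Then $\nu\le\mu$. Comparing with the choice $u=1/2$ gives $r\le|\mu|\le2r$. By (3), symmetry and superadditivity,
$$1\le|\mu|\le H(g)\le\ell\Big(|\mu|,\tfrac1a+\tfrac1b-|\mu|\Big)\le|\mu|L\le2rL .$$

Let $\alpha(z)=P^k(T\mid z)-Q^k(T\mid z)$. The error bounds on $T$ give
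$$1\ge\sum_z\Big[up(z)\,P^k(1-T\mid z)+(1-u)q(z)\,Q^k(T\mid z)\Big]\ge\sum_z\nu(z)(1-\alpha(z)).$$
So $\sum_z\nu(z)\alpha(z)\ge r-1$. By Cauchy–Schwarz,
$$\sum_z\mu(z)\alpha(z)^2\ge\sum_z\nu(z)\alpha(z)^2\ge\frac{(r-1)^2}{r}\ge\frac{r\varepsilon^2}4. \tag{4}$$

Given $z$, the samples are independent, with laws $P|z_i$ or $Q|z_i$. Lemma 4.2 and the maximality of the counters $N_c$ imply
$$\alpha(z)^2\le4\sum_i\Delta_{z_i}(N_{z_i}). \tag{5}$$
The laws $A_z,A_z'$ are products. Using $h^2\ge\Delta/4$ in each coordinate,
$$h^2(A_z,A_z')\ge1-\exp\Big(-\frac14\sum_i\Delta_{z_i}(N_{z_i})\Big)\ge1-e^{-\alpha(z)^2/16}\ge\frac{\alpha(z)^2}{17}. \tag{6}$$
Lemma 5.3 together with (4) and (6) proves the claim. ∎

We now prove the theorem. Suppose first that $P,Q$ have the same support and that $P/Q\in[\zeta,1/\zeta]$ on it. Run Algorithm 1 with
$$\kappa=\frac{\varepsilon^2}{136L},\qquad\gamma=\frac\kappa{4k},\qquad R=\Big\lceil\frac{4L}\kappa\Big\rceil .$$
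If $r(g_t)>1+\varepsilon$, Lemma 5.6 gives a decrease of at least $\kappa H(g_t)$. We use only half of it, to leave room for Section 7. By Lemma 5.4,
$$H(g_{t+1})\le e^{\kappa/4}(1-\kappa/2)H(g_t)\le e^{-\kappa/4}H(g_t).$$
Initially $H(g_0)\le1/a+1/b<e^L$. If $r(g_t)>1+\varepsilon$ for all $t\le R$, then $H(g_R)<1$, which contradicts Lemma 5.6. Hence $r(g_t)\le1+\varepsilon$ for some $t\le R$.

Every $g_t$ is calibrated. By Lemma 5.5, some sum test therefore has errors at most $(1+\varepsilon)e^{\varepsilon}(a,b)$. The range of its program is at most $\gamma^{-1}\log(1/\zeta)+1$.

For general $P,Q$, set $\zeta=\varepsilon\min\{a,b\}/(2k)$ and pass to the *smoothed pair*
$$(1-\zeta)P+\zeta Q,\qquad(1-\zeta)Q+\zeta P. \tag{7}$$
Its likelihood ratio lies in $[\zeta,1/\zeta]$, and smoothing changes each error of every test by at most $k\zeta$. Apply the previous argument with error bounds $(1+\varepsilon)(a,b)$ and the same $L$. On the original pair, the resulting sum test has errors at most $(1+O(\varepsilon))(a,b)$. Since $\log(1/\zeta)=O(L+\log(k/\varepsilon))$, the range is as claimed. Rescaling $\varepsilon$ completes the proof. ∎

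## 6 One Score for All Tests

The score in Theorem 5.1 depends on the test. We now construct a single score, and a single pair of surrogates, for an entire class of tests. For a prior $u\in[0,1]$, define
$$\mathrm{Risk}_u(T)=u\,\mathrm{err}_P(T)+(1-u)\,\mathrm{err}_Q(T),\qquad \mathrm{Bayes}_u(A,A')=\sum_w\min\{uA(w),(1-u)A'(w)\}.$$

**Theorem 6.1 (Surrogates with relative error).** *Let $\mathcal F$ be a nonempty class of Boolean functions on $\mathcal X$, let $\eta,\zeta\in(0,1/2)$, and put $J=\lceil\log_2(1/\zeta)\rceil$. For any $P,Q$, there are distributions $\tilde P,\tilde Q$ and a score $g$ with the following properties.*

1. *For all $f\in\mathcal F$, both $|Pf-\tilde Pf|$ and $|Qf-\tilde Qf|$ are at most $\eta+\zeta$.*
2. *For all $k$ and $u$, every test $T$ whose restrictions lie in $\mathcal F$ satisfies*
$$\mathrm{Risk}_u(T)\ge(1-k\eta)\,\mathrm{Bayes}_u(\tilde P^k,\tilde Q^k)-k\zeta .$$
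3. *For all $k$ and $u$, some sum test $T'$ with score $g$ satisfies*
$$\mathrm{Risk}_u(T')\le e^{k\eta}\,\mathrm{Bayes}_u(\tilde P^k,\tilde Q^k)+k\zeta .$$

*The score is computed by a program that evaluates members of $\mathcal F$ in place of counters. Its number of rounds and its range are $O(J^3/\eta^2)$.*

When $\mathcal F$ consists of the circuits of size $s$, the case $u=1/2$ and $\zeta=\eta$ is the characterization of Marcussen et al. (2025). The cost is polylogarithmic in $1/\zeta$, so the additive term can now be exponentially small. The proof is in Appendix D.

## 7 Learning and Lower Bounds

**Learning the score.** The tables of our programs depend on $P$ and $Q$. They can be learned without advice. We count a sample, a call to $T$, and an arithmetic operation as one step each.

**Theorem 7.1.** *Given $k,a,b,\varepsilon$, samples from $P$ and $Q$, and oracle access to a test $T$ with errors at most $a,b$, a randomized algorithm finds a sum test as in Theorem 5.1 with probability at least $2/3$. It takes $\mathrm{poly}(k,1/a,1/b,1/\varepsilon)$ steps.*

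Evaluating the score is polylogarithmic in the inverse errors, whereas learning it is polynomial. This difference is unavoidable.

**Proposition 7.2.** *Let $k=2$, $\varepsilon<1/2$ and $a=b<1/4$. Any learner with the guarantee of Theorem 7.1 needs at least $1/(6\sqrt a)$ samples, regardless of its running time.*

**The number of calls.** Our lower bound applies to all black-box scores with a short description. They may query $T$ adaptively, on arbitrary inputs.

**Theorem 7.3.** *Let $k$ exceed a universal constant, let $1\le q\le k$ and $M\ge1$, and suppose $|\mathcal X|\ge k^5M$. Let $\mathcal G$ be a set of at most $2^M$ deterministic oracle algorithms $\mathcal X\to\{1,\dots,M\}$, each making at most $q$ calls. There are $P,Q$ and a test $T$ with advantage at least $1/10$ such that, with oracle $T$,*
$$\Delta(P_g,Q_g)\le64q/k^2\qquad\text{for all }g\in\mathcal G.$$

Any test on $m$ such scores has advantage at most $8\sqrt{mq}/k$, so constant advantage requires $mq=\Omega(k^2)$. The classical hybrid argument attains this tradeoff at $q=1$, and Theorem 4.1 attains it at $q=k$. For constant $a,b,\varepsilon$, the programs of Theorem 5.1 have descriptions of length $\mathrm{poly}(k)\log|\mathcal X|$ and use $m=k$. Their $O(k)$ calls are therefore optimal. The proofs for this section are in Appendices E and F.

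## 8 Conclusion

We showed that sums of efficient scores match arbitrary efficient tests up to a factor $1+\varepsilon$ in both errors. This extends the characterization of efficient hypothesis testing to exponentially small errors, and it determines the black-box cost of the conversion at constant error. We do not know whether the factor $L^2/\varepsilon^2$ is optimal.

# Appendices

## A Notations

| Symbol | Meaning |
|---|---|
| $k$ | Number of samples read by the test |
| $a,b$ | Upper bounds on the errors of $T$ |
| $P_g$ | Law of $g(x)$ under $P$ |
| $c$, $z$ | One score value, and a vector of $k$ score values |
| $R,W,\gamma$ | Rounds, range and resolution of a program |
| $H(g)$ | Weighted log loss of predicting the hypothesis from $k$ scores |
| $r(g)$ | Smallest factor by which a test on the scores inflates $(a,b)$ |

### A.1 Statistical Distances

We use the following standard facts (see, e.g., Topsøe, 2000). The Hellinger distance $h$ is a metric, and $1-h^2$ is multiplicative over products. Moreover,
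$$2h^2\le\Delta\le\min\{4h^2,2\},\qquad h^2\le\mathrm{TV},\qquad \mathrm{TV}^2\le2h^2\le\mathrm{KL}.$$

## B Proofs for the Log-Loss Lemmas

*Proof of Lemma 5.3.* Fix $z$ and drop it from the notation. Let $\bar A=(pA+qA')/(p+q)$. Expanding the logarithms gives
$$\ell(p,q)-\sum_w\ell\big(pA(w),qA'(w)\big)=p\,\mathrm{KL}(A\|\bar A)+q\,\mathrm{KL}(A'\|\bar A).$$
The right side is at least $\min\{p,q\}\big(2h^2(A,\bar A)+2h^2(A',\bar A)\big)$. By the triangle inequality, this is at least $\min\{p,q\}\,h^2(A,A')$. Sum over $z$. ∎

*Proof of Lemma 5.4.* All values merged into $c$ have likelihood ratio in $[e^{\gamma c},e^{\gamma(c+1)})$. So does their union, which proves calibration.

Let $w$ be a vector of $g'$-values that is merged into $z$. The ratios $p(w)/q(w)$ and $p(z)/q(z)$ differ by a factor of at most $e^{k\gamma}$. With $\lambda_w=p(w)/p(z)$, this gives $q(w)\ge e^{-k\gamma}\lambda_wq(z)$. By monotonicity and homogeneity,
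$$\ell(p(w),q(w))\ge e^{-k\gamma}\lambda_w\,\ell(p(z),q(z)).$$
For each $z$, the weights $\lambda_w$ sum to one. Summing over $w$ proves the claim. ∎

*Proof of Lemma 5.5.* Define the finite measure $Q^\circ(z)=P_g^k(z)\exp(-\gamma\sum_iz_i)$. Calibration gives $Q_g^k\le Q^\circ\le e^{k\gamma}Q_g^k$. Choose a sum test $T'$ with $P_g^kT'=P_g^k\phi$. It thresholds the ratio $P_g^k/Q^\circ$, so the classical Neyman–Pearson lemma gives $Q^\circ T'\le Q^\circ\phi$. Hence $Q_g^kT'\le e^{k\gamma}Q_g^k\phi$. ∎

## C Proof for Error Exponents

*Proof of Corollary 5.2.* Fix a statistic $g$. Write $C=C(P_g,Q_g)$ and
$$E(g)=\sum_z\min\{P_g^k(z),Q_g^k(z)\}.$$
We first verify the classical bounds
$$\tfrac34e^{-kC-2B\sqrt k}\le E(g)\le e^{-kC}. \tag{8}$$
They are trivial if the supports are disjoint. The upper bound follows from $\min\{x,y\}\le x^ty^{1-t}$.

For the lower bound, let $t$ attain the minimum defining $C$. On the common support, define the distribution $G=e^CP_g^tQ_g^{1-t}$ and the function $\Lambda=\log(P_g/Q_g)\in[-B,B]$. First-order optimality of $t$ on $[0,1]$ gives $(1-t)G\Lambda\ge0$ and $tG\Lambda\le0$. With $S=\sum_i\Lambda(z_i)$,
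$$P_g^k=e^{-kC+(1-t)S}G^k,\qquad Q_g^k=e^{-kC-tS}G^k .$$
By Chebyshev's inequality, $|S-kG\Lambda|\le2B\sqrt k$ with $G^k$-probability at least $3/4$. On this event, both measures are at least $e^{-kC-2B\sqrt k}G^k$. This proves (8).

For the first claim, take $g$ attaining $C_s$. Store its log-likelihood ratios to the nearest multiple of $1/k$, with flags for infinite values, and test the sign of their sum. This test has polynomial size. It differs from the optimal test on the scores only when the likelihood ratio is within a factor $e^{1/2}$ of one. Its total error is therefore at most $e^{1/2}E(g)\le2e^{-kC_s}$.

For the second claim, suppose first that $\mathrm{Err}_s(k)>0$. Then $\mathrm{Err}_s(k)\ge e^{-kB}$. Apply Theorem 5.1 with $a=b=\mathrm{Err}_s(k)$ and $\varepsilon=1$, so that $L=O(kB)$. We obtain a score of polynomial size and range with $E(g)\le4\,\mathrm{Err}_s(k)$, and (8) gives the claim.

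If $\mathrm{Err}_s(k)=0$, use $a=b=e^{-kB}/5$ instead. Then $E(g)<e^{-kB}$, which forces $E(g)=0$ and $C_{s'}=\infty$. ∎

## D Proof for the Universal Score

*Proof of Theorem 6.1.* Replace $P,Q$ by the smoothed pair (7). This changes expectations of Boolean functions by at most $\zeta$, and risks by at most $k\zeta$. It therefore suffices to prove the three properties for the smoothed pair, without the terms in $\zeta$.

**Step 1: construction.** For a score $g$, let $d_c=\max_{f\in\mathcal F}|(P|c)f-(Q|c)f|$. For each integer $j$ with $|j|\le J$, let $H_j$ and $\mu_j$ be the quantities of Section 5.2 with $k=1$, $a=1$ and $b=2^{-j}$. The ratio of the two arguments of $\ell$ lies in $[4^{-J},4^J]$. By (3) and $\ell(p,q)\le p+q$,
$$4^{-J}\le H_j\le4^J,\qquad H_j\le3J|\mu_j| .$$
Thus $\Phi=\sum_j\log H_j$ lies in an interval of length $O(J^2)$.

Start from $g\equiv0$. Suppose that $\sum_c\mu_j(c)d_c>\frac\eta2|\mu_j|$ for some $j$. Split every cell $c$ by a function attaining $d_c$. By Lemma 5.3 and Cauchy–Schwarz, $H_j$ decreases by at least
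$$\frac12\sum_c\mu_j(c)d_c^2\ge\frac{\eta^2|\mu_j|}8\ge\frac{\eta^2H_j}{24J},$$
and none of the other potentials increases. Then merge with $\gamma=\eta^2/(144J^2)$. By Lemma 5.4, this raises $\Phi$ by at most $3J\gamma=\eta^2/(48J)$.

Each round lowers $\Phi$ by at least $\eta^2/(48J)$, so the process stops after $O(J^3/\eta^2)$ rounds. The range is $O(J/\gamma)=O(J^3/\eta^2)$. At termination, for all $v,v'\ge0$,
$$\sum_c\min\{vP_g(c),v'Q_g(c)\}\,d_c\le\eta\sum_c\min\{vP_g(c),v'Q_g(c)\}. \tag{9}$$
Indeed, if $v'/v\in[2^{-J},2^J]$, rounding this ratio down to a power of two costs a factor of at most two. Otherwise the minimum is proportional to $\mu_J$ or $\mu_{-J}$.

**Step 2: the surrogates.** Let $K_c=P|c$ if $P_g(c)\ge Q_g(c)$, and $K_c=Q|c$ otherwise. Define
$$\tilde P=\sum_cP_g(c)K_c,\qquad\tilde Q=\sum_cQ_g(c)K_c .$$
Both differences in property 1 are at most $\sum_c\min\{P_g(c),Q_g(c)\}d_c$, which is at most $\eta$ by (9).

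The score is a sufficient statistic for the surrogates. Hence $\mathrm{Bayes}_u(\tilde P^k,\tilde Q^k)=|\nu|$, where $\nu=\min\{uP_g^k,(1-u)Q_g^k\}$. Property 3 follows from Lemma 5.5 and $\gamma\le\eta$.

**Step 3: the converse.** As in Lemma 5.6,
$$\mathrm{Risk}_u(T)\ge\sum_z\nu(z)(1-\alpha(z)).$$
Changing one coordinate at a time from $P|z_i$ to $Q|z_i$ gives $\alpha(z)\le\sum_id_{z_i}$. Fix $i$ and the other coordinates $z_{-i}$, and apply (9) with $v=uP_g^{k-1}(z_{-i})$ and $v'=(1-u)Q_g^{k-1}(z_{-i})$. Summing over $z_{-i}$ gives $\sum_z\nu(z)d_{z_i}\le\eta|\nu|$. Summing over $i$ proves property 2. ∎

## E Proofs for Learning

*Proof of Theorem 7.1.* Draw $m$ samples from each distribution, and let $\hat P,\hat Q$ be the empirical laws. Put $\tau=\varepsilon\min\{a,b\}$. Both $m$ and the pool size $K$ below are sufficiently large polynomials in $k$ and $1/\tau$.

**Step 1: the test works on the empirical pair.** The mean of $\hat P^kT$ is within $k^2/m$ of $P^kT$, because $k$ random indices collide with at most this probability. Changing one sample changes $\hat P^kT$ by at most $k/m$. The same holds for $Q$. By McDiarmid's inequality, with probability at least $0.9$, both errors of $T$ change by at most $\tau$.

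**Step 2: running Algorithm 1.** We apply the construction of Section 5.2 to the empirical pair. In this step, $P,Q,a,b$ denote its smoothed version and the corresponding error bounds. The support has at most $2m$ points, so we can compute $\Delta_c(N)$ and perform the merge exactly. It remains to replace the maximization over counters.

In each round, draw a fresh pool of $K$ independent counters. To draw one, sample $z\sim P_g^k$ and a uniform index $i$. Then sample the counter $N_{z,i}$ of Lemma 4.2 for the laws $(P|z_j)_j$ and $(Q|z_j)_j$. Let $N_c$ maximize $\Delta_c$ over the pool, and define
$$\xi(z)=\sum_i\mathbb E\big[(\Delta_{z_i}(N_{z,i})-\Delta_{z_i}(N_{z_i}))_+\big].$$
Here the expectation is over a fresh $N_{z,i}$, with the pool fixed.

For each $c$, symmetry shows that a fresh draw from the pool distribution strictly beats the whole pool with probability at most $1/(K+1)$. Since $\Delta\le2$ and there are at most $2W+1$ cells,
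$$\mathbb E\sum_zP_g^k(z)\xi(z)\le\frac{2k(2W+1)}{K+1}.$$
Inequality (5) now holds with an extra term $4\xi(z)$ on the right. Since $1-e^{-x}$ is 1-Lipschitz on $[0,\infty)$, inequality (6) loses at most $\xi(z)/4$. As $\mu\le P_g^k/a$, the decrease in Lemma 5.6 loses at most $(4a)^{-1}\sum_zP_g^k(z)\xi(z)$.

By Markov's inequality and a union bound, with probability at least $0.9$ this loss is at most $\varepsilon^2/136$ in all $R$ rounds. Half of the decrease remains, which is all that Section 5.2 uses. For each $g_t$, we compute the two laws of $\sum_ig_t(x_i)$ by convolution. From these laws we select a score, threshold and coin meeting both error bounds.

**Step 3: generalization.** We use sample compression (Littlestone and Warmuth, 1986). The program is described by $D$ indices into the sample and $D$ further bits, where $D=\mathrm{poly}(k,L,1/\varepsilon)$ does not depend on $m$. For a fixed description, the score is independent of the samples that are not indexed. Apply Hoeffding's inequality, with a union bound over the $(4m)^D$ descriptions and the $2^{2W+1}$ sets of score values. With probability at least $0.9$,
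$$\mathrm{TV}(P_g,\hat P_g),\ \mathrm{TV}(Q_g,\hat Q_g)\le O\Big(\sqrt{\frac{D\log m+W}m}+\frac Dm\Big)\le\frac\tau k ,$$
where $P,Q$ are again the original distributions. The errors of the sum test thus change by at most $\tau$.

With probability at least $0.7$, the final errors are at most $(1+O(\varepsilon))(a,b)$. Rescale $\varepsilon$. ∎

*Proof of Proposition 7.2.* Let $\zeta=\sqrt a$ and $\mathcal X=\{\top,\bot,u_0,u_1,v_0,v_1\}$. We define two instances, indexed by $j\in\{0,1\}$:

- $P$ puts mass $\zeta$ on each of $u_j$ and $v_{1-j}$, and the rest on $\top$.
- $Q$ puts mass $\zeta$ on each of $u_j$ and $v_j$, and the rest on $\bot$.

The test $T$ outputs $1$ if it sees $\top$, and otherwise $0$ if it sees $\bot$. It outputs $i\oplus i'$ on $\{u_i,v_{i'}\}$, $1$ on two $u$'s, and $0$ on two $v$'s. It does not depend on $j$, and both its errors equal $a$ on both instances.

Fix a sum test, and let $\phi_{ii'}$ be its probability of outputting $1$ on $\{u_i,v_{i'}\}$. Add its four errors over the two instances. Pairs of $u$'s contribute $2a$, and so do pairs of $v$'s. Mixed pairs contribute
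$$2a\,(2+\phi_{00}+\phi_{11}-\phi_{01}-\phi_{10}).$$
If $g(v_0)\ge g(v_1)$, then $\phi_{00}\ge\phi_{01}$. Otherwise $\phi_{11}\ge\phi_{10}$. So mixed pairs contribute at least $2a$, and one of the four errors is at least $3a/2$. Thus no sum test succeeds on both instances.

The runs of an $m$-sample learner on the two instances can be coupled to agree unless some $u$ or $v$ is drawn. This event has probability at most $2m\zeta$. Success on both instances requires $4/3\le1+2m\zeta$, which gives $m\ge1/(6\sqrt a)$. ∎

## F Proof for the Number of Calls

*Proof of Theorem 7.3.* Let $\theta=k^{-1/2}$. Draw independent uniform signs $\sigma(x)$ for $x\in\mathcal X$, and let $\bar\sigma$ be their average. Let $Q$ be uniform, and let $P(x)$ be proportional to $1+\theta\sigma(x)$. Given $\sigma$, draw the entries of $T$ independently, with
$$\Pr[T(x_1,\dots,x_k)=1]=\frac12+\frac14\sin\Big(\theta\sum_{x\in\{x_1,\dots,x_k\}}\sigma(x)\Big).$$
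The sum counts repeated points once.

**Step 1: $T$ has constant advantage.** With probability at least $0.99$, we have $|\bar\sigma|\le10|\mathcal X|^{-1/2}$. Fix such a $\sigma$. The means of $\sigma$ under $P$ and $Q$ are within $O(|\mathcal X|^{-1/2})=o(1/k)$ of $\theta$ and $0$. Repeated points occur with probability $O(k^2/|\mathcal X|)=o(1)$. The expected advantage is therefore
$$\tfrac14\,\mathrm{Im}\,(\cos\theta+\mathrm i\,\theta\sin\theta)^k+o(1)=\tfrac14e^{-1/2}\sin1+o(1)>0.12 .$$
Its variance over $T$ is at most $2(2/|\mathcal X|)^k$. So for large $k$, the advantage is at least $1/10$ with probability at least $0.9$.

**Step 2: no score predicts the signs.** We use the moment method for advice (Impagliazzo and Kabanets, 2010; Chung et al., 2020). Fix $g\in\mathcal G$ and $f:\{1,\dots,M\}\to\{j/k:|j|\le k\}$. There are at most $(4k+2)^M$ such pairs. Put $F=f\circ g$ and
$$\xi(x)=\tfrac13\big(2\sigma(x)F(x)-F(x)^2\big)\in[-1,\tfrac13].$$
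Let $t=\lceil k(M\log(4k+2)+3)\rceil$. For independent uniform points $x_1,\dots,x_t$,
$$\mathbb E(1+Q\xi)^t=\mathbb E\prod_{j=1}^t(1+\xi(x_j)).$$

Condition on $x_1,\dots,x_{j-1}$, on the queries and answers of $g$ on these inputs, and on the signs of all points appearing so far. This determines the first $j-1$ factors. At most $t(qk+1)\le|\mathcal X|/k$ points have appeared, so $x_j$ is new with probability at least $1-1/k$.

If $x_j$ is new, condition also on $x_j$ and on all other signs. The sign $\sigma(x_j)$ is still uniform. Flipping it changes the mean of a new answer by at most $\theta/2$, and all such means lie in $[1/4,3/4]$. Repeated queries give no further information. By the chain rule, the two laws $A_+,A_-$ of the transcript on input $x_j$ satisfy
$$\mathrm{KL}(A_+\|A_-)\le q\,\frac{\theta^2/4}{3/16}=\frac{4q}{3k}.$$
The transcript determines $F(x_j)$, so
$$3\,\mathbb E\,\xi(x_j)\le\mathbb E\big[\mathbb E[\sigma(x_j)\mid\text{transcript}]^2\big]=\tfrac12\Delta(A_+,A_-)\le\frac{4q}{3k}.$$
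Including the case where $x_j$ is not new, the conditional mean of $\xi(x_j)$ is at most $\frac{4q}{9k}+\frac1{3k}\le\frac qk$.

It follows that $\mathbb E(1+Q\xi)^t\le(1+q/k)^t$. By Markov's inequality, except with probability $e^{-t/k}$,
$$Q\xi\le(1+q/k)e^{1/k}-1\le5q/k .$$
By the choice of $t$, this holds for all pairs $(g,f)$ with probability at least $1-e^{-3}$.

**Step 3: conclusion.** Fix $\sigma$ and $T$ for which both steps succeed. For $g\in\mathcal G$, let $\rho(c)$ be the average of $\sigma$ over $\{g=c\}$, and choose $f$ within $1/k$ of $\rho$. Then
$$3Q\xi=\sum_cQ_g(c)\big(\rho(c)^2-(\rho(c)-f(c))^2\big),$$
so $\sum_cQ_g(c)\rho(c)^2\le16q/k$. Finally, since $\theta\le1/2$,
$$\Delta(P_g,Q_g)\le\sum_c\frac{(P_g(c)-Q_g(c))^2}{Q_g(c)}=\frac{\theta^2\sum_cQ_g(c)(\rho(c)-\bar\sigma)^2}{(1+\theta\bar\sigma)^2}\le\frac{64q}{k^2}.$$
∎
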